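# Doubly Logarithmic Time Bounds for Online Allocation over Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time per trial needed to allocate well when the tasks are the vertices of an $n$-vertex tree $T$. The TREE-HEDGE algorithm of Herbster, Pasteris and Vitale obtains the regret bound of HEDGE for a Markov random field prior on $T$. Its time per trial is proportional to the height $\chi^*(T)$ of an optimal hierarchical cover, which is $\Theta(\log n)$ on trees of bounded degree. For a fixed number of actions we prove three results. i) Every tree has a prior $p$ for which any learner with loss at most $C\ln(1/p(\mu))$ on noise-free data from $\mu$ needs $\Omega(\log(\chi^*(T)/\log(Cw)))$ accesses per trial to $w$-bit memory cells, once this ratio exceeds a constant. ii) For every prior and every learning rate $\eta\le1$, a deterministic learner meets the TREE-HEDGE bound *with unchanged constants* in $O(\log\log(n/\eta))$ amortized arithmetic operations per trial, after preprocessing. iii) If $\chi^*(T)\ge(\log n)^{\Omega(1)}$ and $\log_2(1/\eta)\le\sqrt{\chi^*(T)}$, then meeting the bound within an additive $1$ for up to $n$ trials costs $\Theta(\log\chi^*(T))$ amortized accesses, for logarithmic-size cells and the worst prior with logarithmic-size parameters.

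## 1 Introduction

Many online learners predict by probabilistic inference. A clear example is TREE-HEDGE [1]. Each vertex of a tree is an allocation task [2], a Markov random field describes how the tasks are related, and each prediction is a posterior marginal. A hierarchical cover of the tree allows this marginal to be computed in time $O(\chi^*(T))$. We ask how far this time can be reduced while the regret bound is kept.

A learner is free to predict with something other than the posterior, so a lower bound for marginalization would not answer this question. Our lower bound uses only the learner's loss guarantee. It is unconditional and allows randomization. It is also only logarithmic in $\chi^*(T)$, and we show that this is often the right order by giving an algorithm with the same regret bound as TREE-HEDGE. For example, take a tree of bounded degree, a fixed number of actions and a fixed learning rate. The optimal amortized cost per trial, in the sense of Corollary 9, is then $\Theta(\log\log n)$, whereas TREE-HEDGE spends $\Theta(\log n)$.

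Section 2 fixes the learning problem and the cost models. Section 3 states the lower bound. Section 4 describes a lossy form of online marginalization, and Section 5 builds our learner on it. All proofs are in the technical appendices.

**Previous work.** Marginalization on a tree in logarithmic time goes back to [3]; see also [4]. The bound $O(\chi^*(T))$ and its application to allocation are from [1]. For predicting a binary labeling, nearest neighbor on a linearized tree has a mistake bound in terms of the cut size [5]. A weighted version runs in constant time per trial when averaged over a pass through all $n$ vertices [6]. This is compatible with our lower bound, which uses far fewer than $n$ trials. The cluster specialists of [7] take $O(\log n)$ time per trial and lose a logarithmic factor in the mistake bound. Lower bounds on the time of no-regret learning are known in oracle models [8]. For the guarantee of [1] we know of no earlier sublogarithmic algorithm, even on a path, and no earlier superconstant lower bound.

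Our lower bound is a reduction from the predecessor bounds of Pătraşcu and Thorup [9, 10], and uses a structural theorem from [11]. Our algorithm borrows Vovk's prediction rule [12], specialists [13] placed on a hierarchy as in [7], and the linear multiplicative update of [14]. Keeping a posterior tractable by forcing parts of it to be independent is in the spirit of [15]. Doubly exponential scales were used to speed up adaptive-regret algorithms, at some cost in regret, in [16].

## 2 Online allocation on a tree

**Preliminaries.** Let $T$ be a tree with $n\ge16$ vertices, and let $\mathbb N_k=\{1,\dots,k\}$ with $k\ge2$. In a rooted tree, $\uparrow\! x$ is the parent of $x$, and a vertex counts as its own ancestor and descendant.

To **split** a tree at a non-leaf vertex $v$, delete $v$ and return a copy of it to each resulting branch. The **cover height** $\chi^*(T)$ of [1] is the least depth of recursive splitting that reduces $T$ to single edges. We have $\chi^*(T)=O(\log n)$. If the maximum degree is $d$ then $\chi^*(T)\ge\log_d(n-1)$.

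A **prior** is a distribution on labelings $\mu\in\mathbb N_k^{V(T)}$ of the form
$$p(\mu)\ \propto\prod_{(u,v)\in E(T)}\theta_{(u,v),\mu(u),\mu(v)}\prod_{v\in V(T)}d_{v,\mu(v)},$$
where each $\theta_e$ is a positive symmetric matrix and each $d_v$ is a nonzero nonnegative vector.

On trial $t$ the learner receives a vertex $v^t$, predicts a distribution $\hat p^t$ on $\mathbb N_k$, receives $y^t\in[0,1]^k$ and loses $y^t\cdot\hat p^t$. After $\ell$ trials put $L(\mu):=\sum_{t\le\ell}y^t(\mu(v^t))$. With learning rate $\eta$, TREE-HEDGE guarantees
$$\sum_{t=1}^{\ell}y^t\cdot\hat p^t\ \le\ \frac{\eta L(\mu)+\ln(1/p(\mu))}{1-e^{-\eta}}\qquad\text{for all }\mu.\tag{1}$$
This is Theorem 9 of [1], with the misprinted $1/\log_2p$ read as $\log_2(1/p)$, as in [2, Theorem 2]. A sequence is **labeled by** $\mu$ if, on every trial, $y^t(a)$ is $0$ for $a=\mu(v^t)$ and $1$ otherwise.

**Cost models.** As in [1], our algorithm is stated with unit-cost real arithmetic, including $\exp$ and $\ln$. Our lower bound counts memory accesses in the following model. Corollary 9 places both results in this second model.

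**Definition 1.** *A **cell-probe learner** has a memory of $w$-bit cells with $O(w)$-bit addresses, where $w\ge\log_2(2n)$. Its initial memory may depend arbitrarily on the tree, the parameters and a random seed. Computation is free, as is access to the seed and the trial number. All other information carried between trials must be in memory. A **probe** reads or writes one cell.*

An **amortized** cost of $\tau$ means that the first $\ell$ trials cost at most $\tau\ell$, for every $\ell$ under consideration.

## 3 A lower bound for every tree

The next theorem asks the learner only to do well on noise-free sequences. For $\eta\le1$, a learner satisfying (1) meets its hypothesis with $C=2/\eta$.

**Theorem 2.** *There are constants $c_0,c_1>0$ such that every tree $T$ has a prior $p$ with the following property. If $C\ge1$ and $\chi^*(T)\ge c_0\log_2(Cw)$, then there is a horizon $\ell\le n$ for which the following holds. Any cell-probe learner with expected loss at most $C\ln(1/p(\mu))$, for every $\mu$ and every length-$\ell$ sequence labeled by $\mu$, makes at least*
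$$c_1\,\ell\,\log\frac{\chi^*(T)}{\log_2(Cw)}$$
*probes in expectation on one of these sequences.*

The dependence on $C$ and $w$ is weak. On trees of bounded degree the bound remains $\Omega(\log\log n)$ per trial when both are as large as $2^{\sqrt{\log n}}$.

The proof finds $2^{\Omega(\chi^*(T))}$ vertices in $T$, ordered so that a coloring with few changes along the order has a small cut. A learner trained on such a coloring must soon predict it well, although it has written to few cells. Those cells then form a small data structure for predecessor search.

## 4 Lossy online marginalization

In this section we rewrite the prior as a Markov chain on a balanced tree. We then maintain weights on that chain quickly by occasionally discarding a dependence.

**Defaults and surprises.** Attach a new root $o$, with fixed label $1$, to any vertex of $T$, and call the result $T^+$. Each $v\in V(T)$ now has its own edge $e(v):=(\uparrow\! v,v)$. The prior factorizes as $p(\mu)=\prod_v\pi_v(\mu(\uparrow\! v),\mu(v))$ with stochastic matrices $\pi_v$.

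The **default** $f_v(a)$ is a label maximizing $\pi_v(a,\cdot)$. The edge $e(v)$ is a **surprise** for $\mu$ if $\mu(v)\ne f_v(\mu(\uparrow\! v))$. A surprise has conditional probability at most $1/2$, so the number $\Phi(\mu)$ of surprises satisfies
$$\Phi(\mu)\ln2\le\ln(1/p(\mu)).\tag{2}$$

**Definition 3.** *A **binary cover** of $T^+$ is a rooted binary tree $D$ with a subtree $S^x\subseteq T^+$ at each node $x$. The root carries $T^+$, and the leaves are the single edges. The subtree at an internal node is the edge-disjoint union of those at its two children. Each $S^x$ has at most two **boundary** vertices, that is, vertices incident to an edge outside $S^x$.*

This is a top tree [17], a binary relative of the 2-hierarchical covers of [1]. We fix one whose longest root-to-leaf path has $h=O(\log n)$ nodes. Trial $t$ is **under** $x$ if $x$ is an ancestor of the leaf $e(v^t)$.

The **anchor** $v_x$ of an internal node $x$ is the top vertex of $S^x$. The anchor of the leaf $e(v)$ is $v$. For a descendant $x'$ of $x$, let $f_{x,x'}$ be the composition of the defaults along the path from $v_x$ down to $v_{x'}$.

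**Definition 4.** *A node $x$ is **clean** for $\mu$ if it is a leaf or $S^x$ contains no surprise. Otherwise it is **dirty**. On a trial $t$ under $x$, a clean node **recommends** the label $f_{x,e(v^t)}(\mu(v_x))$.*

A clean node always recommends $\mu(v^t)$. Ancestors of dirty nodes are dirty, and there are at most $h\Phi(\mu)$ dirty nodes.

**The chain on the cover.** Let $\sigma_x(\mu)$ record the labels of the top vertex, the anchor and the boundary vertices of $S^x$, and whether $S^x$ contains a surprise. Put $\xi_x:=\sigma_x$ at a leaf, and $\xi_x:=(\sigma_{x'},\sigma_{x''})$ at a node with children $x',x''$. Then $\xi_x$ determines $\sigma_x$. Hence it determines whether $x$ is clean and what $x$ recommends.

Let $\Xi_x$ be the set of values of $\xi_x$ with positive prior probability, so that $|\Xi_x|\le K:=4k^6$. An **assignment** is an element $\omega\in\prod_x\Xi_x$. It is **consistent** across the edge $(\uparrow\! x,x)$ if $\omega(\uparrow\! x)$ and $\omega(x)$ specify the same $\sigma_x$.

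**Lemma 5.** *An assignment that is consistent across every edge in the subtree of $x$ agrees on that subtree with $\xi(\mu)$ for some labeling $\mu$. Under the prior, $\xi$ is a Markov chain from the root of $D$ downwards.*

We maintain a weight $W(\omega)$ on assignments, initially the law of $\xi$, with total $Z:=\sum_\omega W(\omega)$. The operation $\mathrm{query}(x)$ returns the marginal of $\omega(x)$ under $W/Z$. The operation $\mathrm{update}(x)$ multiplies $W(\omega)$ by a given positive function of $\omega(x)$.

**Lemma 6.** *For every integer $P\ge8$, a deterministic data structure supports both operations in amortized time $O(K^3\log P+\log\log n)$, after $k^{O(1)}n\log n$ preprocessing. After an update it may alter $W$ by **cutting** an edge of $D$, subject to the following.*

1. *A cut preserves $Z$ and decreases no weight by more than a factor $K$. Assignments of positive weight are consistent across all uncut edges.*
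2. *If $N$ distinct non-root nodes have been updated, there have been at most $10N/P$ cuts.*
3. *The edge $(\uparrow\! x,x)$ is cut only after at least $P/6$ distinct descendants of $x$ have been updated.*

## 5 Allocation with LAZY-TREE-HEDGE

With $k$ actions, the bound (1) has a little slack, of order $1/k$. We spend it on the cuts of Lemma 6 and on treating groups of vertices together. The groups are refined only where the learner incurs loss. Each trial will be given a **mass** $\lambda_t\ge0$ that measures this loss.

**Definition 7.** *In the **$m$-frontier**, initially no node of $D$ is dead. A node is **live** if it is not dead and all its proper ancestors are dead. At the end of trial $t$, the unique live node above $e(v^t)$ absorbs the mass $\lambda_t$. An internal node **dies** once it has absorbed at least $m$. Leaves never die.*

**Parameters.** For $0<\eta\le1$ put
$$\varepsilon:=\frac1{8k},\quad \zeta:=(1+\varepsilon)\eta,\quad \gamma:=1-e^{-\zeta},\quad \kappa:=\frac{\varepsilon\eta}4,\quad H:=\max\{h,\,100k,\,\ln(1/\eta)\}.$$
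The rate is **large** if $\eta>H^{-8}$ and **small** otherwise. Let $m:=\varepsilon\kappa/(9h)$ for a large rate and $m:=H^{-11}/\zeta$ for a small one. We use Lemma 6 with $P:=\lceil60\ln K/(\varepsilon\eta m)\rceil$. In both cases $P=H^{O(1)}$. Figure 1 gives the algorithm, and the pool it uses for small rates is described below.

---

1. **Receive** $v$. Let $b$ be the live node above $e(v)$ in the $m$-frontier.
2. From $\mathrm{query}(b)$, compute the probability $c(a)$ that $b$ is clean and recommends $a$, and the probability $\delta$ that $b$ is dirty.
3. *Large rate:* from $\mathrm{query}(e(v))$, compute the marginal $q^*$ of the label of $v$. Set $q:=q^*$ if $\delta\ge\kappa$, and $q:=c/(1-\delta)$ otherwise.
   *Small rate:* obtain the stake vector $s$ from the pool. Set $q:=(c+s)/\|c+s\|_1$, or let $q$ be uniform if $c+s=0$.
4. **Predict** $\hat p(a)\propto-\ln(1-\gamma q(a))$.
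5. **Receive** $y$. Set $\psi(a):=e^{-\zeta y(a)}$ and $\lambda:=-\ln(q\cdot\psi)$. Call the trial **heavy** if the rate is large and $\lambda\ge m$.
6. If the trial is heavy, **update** $e(v)$ with the factor $\psi(a)$ on values that give $v$ the label $a$.
   Otherwise **update** $b$ with the factor $\psi(a)$ on clean values that recommend $a$, and the factor $g$ on dirty values. Here $g:=(q^*-c)\cdot\psi/\delta$ if the rate is large and $\delta\ge\kappa$, and $g:=e^{-\lambda}$ otherwise.
7. *Small rate:* report $\rho:=e^{\lambda}\psi-\mathbf 1$ to the pool.
8. Let every frontier absorb $\lambda$.

**Figure 1:** One trial of LAZY-TREE-HEDGE.

---

**The pool.** For a small rate, a live node may absorb a great deal of mass before it dies, so we must also learn inside dirty nodes. We do this with specialists whose updates are delayed. Put
$$m_0:=m,\qquad m_{i+1}:=\max\Big\{\frac{m_i^2}{2m_0},\,H^{-4}\Big\},\qquad B_i:=\frac{5hm_i}{m_{i+1}},\qquad A:=H^5,$$
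and let $J$ be the first index with $m_J=H^{-4}$. We run the $m_i$-frontier, called *frontier $i$*, for $0\le i\le J$. A node is at **level** $i<J$ on a trial if, when the trial begins, it is dead in frontier $i+1$ but not in frontier $i$.

When a node $z$ dies in frontier $i+1$, we create a **specialist** $(i,x,a)$ with wealth $\eta^2$ for each child $x$ of $z$ and each label $a$. This specialist is **awake** on the trials under $x$ on which $z$ is at level $i$. On such a trial it stakes its wealth on the label $a':=f_{x,e(v)}(a)$ and earns the score $\rho(a')$. The entry $s(a')$ of the stake vector is the total staked on $a'$.

Let $b$ be live in frontier $i<J$. Its **group** consists of $b$ and the children of its level-$i$ descendants. The group is **flushed** after every $\lfloor B_i\rfloor$ trials absorbed by $b$, and also when $b$ dies in frontier $i$. A flush multiplies the wealth of each level-$i$ specialist in the group by $1+AX$, where $X$ is its total score since it was last flushed. Wealth changes at no other time.

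**Theorem 8.** *For every tree, every prior and every $0<\eta\le1$, LAZY-TREE-HEDGE satisfies (1) on every sequence. It is deterministic. It uses $k^{O(1)}\log\log(n/\eta)$ amortized arithmetic operations per trial, after $k^{O(1)}n\log(n/\eta)$ operations of preprocessing.*

Rounding the stored numbers turns this algorithm into a cell-probe learner, and the two bounds then meet.

**Corollary 9.** *Fix $k\ge2$ and $\alpha>0$. Suppose that $\chi^*(T)\ge(\log_2n)^\alpha$, that $2^{-\sqrt{\chi^*(T)}}\le\eta\le1$ and that $w=\Theta(\log n)$. Consider priors whose parameters are ratios of $O(\log n)$-bit integers. For the worst such prior on $T$, the amortized number of probes needed to satisfy (1) within an additive $1$, on all sequences of at most $n$ trials, is*
$$\Theta(\log\chi^*(T))=\Theta(\log\log n).$$
*The upper bound is deterministic. The lower bound also holds for randomized learners, with loss and cost taken in expectation.*

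The optimal cost remains open when $\chi^*(T)=(\log n)^{o(1)}$ and when $\eta$ is polynomially small in $n$. Our upper bound is amortized where that of [1] is worst-case, and its degree in $k$ is much higher than three.

# Technical Appendices

## A Proof of Theorem 2

### A.1 Preliminaries

In the *colored predecessor problem* we store a set of keys, each colored $1$ or $2$. A query $x$ asks for the color of the largest key not exceeding $x$. We use the following case of the trade-off proved in [9] and extended to bounded-error queries in [10].

**Theorem 10 ([9, 10]).** *Suppose that a static structure stores any $2^j$ colored keys of $3j$ bits in $S$ cells of $w\ge3j$ bits, and answers each query correctly with probability at least $2/3$. Put $a:=\log_2(2+S/2^j)+\log_2w$. If $j/a$ exceeds an absolute constant, then the query algorithm makes $\Omega(\log(j/a))$ probes.*

**Lemma 11.** *Let $\chi^*(T)\ge10$ and $j:=\lfloor\chi^*(T)/9\rfloor$. Then $T$ has a subtree $R$ with $2^{3j}$ vertices, ordered so that at most $3j+2$ edges of $R$ leave any prefix of the order.*

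*Proof.* Call the non-leaf vertices of a tree its interior. Splitting at $v$ gives trees whose nonempty interiors are the components of the old interior with $v$ removed. This is the recursion that defines treedepth. Hence $\chi^*(T)$ is the treedepth of the interior of $T$, which is at most the treedepth of $T$.

By [11], a tree of treedepth $d$ contains a subtree of maximum degree at most three and treedepth at least $d\log_3((1+\sqrt5)/2)>0.438\,d$. A tree with $N$ vertices has treedepth at most $1+\log_2N$. So this subtree has at least $2^{0.438\chi^*(T)-1}\ge2^{3j}$ vertices. Delete leaves until exactly $2^{3j}$ remain, and call the result $R$.

Root $R$ at a leaf, and list it in preorder, visiting the smaller child subtree first. Consider a prefix that ends at $u$. At most two of the edges leaving it start at $u$. Every other one starts at a distinct proper ancestor of $u$ whose smaller child subtree contains $u$. The subtree size at least halves at each such ancestor, so there are at most $3j$ of them. $\square$

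### A.2 Conclusion

**The prior.** Take $j$ and $R$ from Lemma 11, and identify $V(R)$, in its order, with the $3j$-bit integers. Let every $d_v$ be uniform on $\{1,2\}$. Let $\theta_e$ have off-diagonal entries $\vartheta_e$ and diagonal entries $1-\vartheta_e$, where $\vartheta_e:=2^{-3j}$ on the edges of $R$ and $\vartheta_e:=1/n$ elsewhere.

Let $Y$ be a set of $2^j$ colored keys. Define $\mu_Y$ on $R$ as the color of the predecessor, or $1$ if there is none. Give every other vertex the label of its nearest vertex in $R$. The label changes at most $2^j$ times along the order. Hence at most $(3j+2)2^j$ edges join different labels, and all of them are in $R$. Since $(1-1/N)^{N-1}\ge1/e$ for $N\ge2$,
$$\ln(1/p(\mu_Y))\le M:=3+3j(3j+2)2^j.$$
Set $\ell:=\lceil30CM\rceil$. For large $c_0$ we have $C\le2^j$ and $\ell\le2^{3j}\le n$. Suppose that the learner makes at most $\tau\ell$ expected probes on every labeled sequence of length $\ell$. We may assume $\tau\le j$, since otherwise the theorem holds.

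**Training the learner.** Fix $Y$. Given a seed, a sequence $\sigma$ of fewer than $\ell$ vertices of $R$, and a vertex $x\in R$, perform the following experiment. Run the learner on $\sigma$ labeled by $\mu_Y$, present $x$, and draw a label from the prediction. We include the randomness of this draw in the seed. The experiment *fails* if any of these events occurs:

- the label drawn is not $\mu_Y(x)$;
- the run on $\sigma$ makes more than $30\tau\ell$ probes;
- the prediction at $x$ makes more than $30\tau$ probes.

Given any distribution on $V(R)$, draw $\ell$ independent vertices from it and a uniform index $t\le\ell$. Let $\sigma$ be the first $t-1$ vertices and let $x$ be the $t$-th. The first event has probability at most $CM/\ell\le1/30$. By Markov's inequality, so does each of the other two.

Here $\sigma$ is independent of $x$. The minimax theorem therefore gives a distribution $\mathcal P_Y$ on sequences $\sigma$ under which, for *every* $x$, the experiment fails with probability at most $1/10$.

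There are $2^{O(j2^j)}$ pairs $(Y,x)$. By Hoeffding's inequality and a union bound, there is a single list of $O(j2^j)$ seeds such that every pair fails with probability at most $1/5$, when the seed is uniform in the list and $\sigma\sim\mathcal P_Y$. Now fix $Y$ and apply the same argument to the $2^{3j}$ queries. This gives $O(j)$ pairs, each a listed seed and a sequence, of which at most a third fail for any given $x$.

**The data structure.** For each of these pairs, store the index of the seed and the length of the sequence. If the run on the sequence makes at most $30\tau\ell$ probes, also store the cells it wrote in a static dictionary [18]. The total space is $S=O(j(1+\tau\ell))$.

A query $x$ picks a pair at random and simulates the prediction at $x$ for at most $30\tau$ probes. It answers arbitrarily if the simulation cannot be completed. A cell missing from the dictionary has its initial contents. These do not depend on $Y$, so the query algorithm knows them for free. The query thus makes $O(1+\tau)$ probes and is correct with probability at least $2/3$.

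Since $S/2^j=O(Cj^4)$ and $j\le w$, the parameter $a$ of Theorem 10 is $O(\log(Cw))$. Hence $1+\tau=\Omega(\log(j/a))$. For large $c_0$ this proves the theorem. $\square$

## B Proofs for Section 4

*Proof of Lemma 5.* We prove the first claim by induction from the leaves, where it is immediate. Let $x$ have children $x',x''$. By induction, $\omega$ arises on their subtrees from labelings of $S^{x'}$ and $S^{x''}$. These two subtrees share exactly one vertex, which is on the boundary of both. The value $\omega(x)$ is attained by some labeling, so its two halves give this vertex the same label. By consistency the two labelings agree there, and their union gives $\omega$ on the subtree of $x$.

It follows that the law of $\xi$ is the product of the factors $\pi_v$ at the leaves of $D$ and the consistency indicators on its edges. A distribution that factorizes over a tree is a Markov chain from the root downwards. $\square$

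*Proof of Lemma 6.* We keep $W$ in the form
$$W(\omega)=\prod_{x\in D}Q_x(\omega(\uparrow\! x),\omega(x))\,g_x(\omega(x)),$$
where each $Q_x$ is stochastic and each $g_x$ is positive. At the root, $Q_x$ is a distribution. Initially the $Q_x$ are the transitions of Lemma 5 and $g_x\equiv1$. Belief propagation computes these transitions. We tabulate the ancestors of each node and the product of the transitions from each ancestor.

*Cuts.* Define the vectors $M_x:=g_x\prod_{x'}(Q_{x'}M_{x'})$. The product is entrywise, over the children $x'$ joined to $x$ by uncut edges. These vectors are positive. To cut $(\uparrow\! x,x)$, make the simultaneous replacements
$$g_{\uparrow x}\leftarrow g_{\uparrow x}\,(Q_xM_x),\qquad g_x\leftarrow g_x/M_x,\qquad Q_x(i,j)\leftarrow1/|\Xi_x|.$$
Cut edges carry constant matrices, so $Z$ is the product of the total weights of the parts into which they divide $D$. The cut makes $M_x\equiv1$ and changes no other $M_z$. Hence the new lower part has weight $1$, and $Z$ is preserved.

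An assignment of positive weight with $\omega(\uparrow\! x)=i$ and $\omega(x)=j$ has its weight multiplied by
$$\frac{(Q_xM_x)(i)}{|\Xi_x|\,Q_x(i,j)M_x(j)}\ \ge\ \frac1K.$$
Uncut edges keep their original transitions, which vanish on inconsistent pairs. This proves property 1.

*Pieces.* We *mark* the root, the updated nodes, the upper ends of cut edges, and all lowest common ancestors of these. The lower end of an edge will already be marked when we cut it. Join each marked node to its nearest marked proper ancestor. This gives a tree of maximum degree at most three, which the cut edges divide into *pieces*.

Unmarked nodes have $g_x\equiv1$. Summing them out leaves an independent Markov random field on each piece, and its edge matrices are among the tabulated products.

When an update brings a piece to $N'>P$ nodes, we have $N'\le P+2$. Choose an edge of the piece with at least $(N'-1)/3\ge P/3$ nodes on each side. Such an edge exists at a centroid. Let $x$ be its lower end, mark $\uparrow\! x$, and cut $(\uparrow\! x,x)$. Each new piece has at most $(2N'+1)/3+1\le P$ nodes.

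After $r\ge1$ cuts there are $r+1$ pieces, each with at least $P/3$ nodes. There are at most $1+2N+r$ marked nodes. Hence $r(P/3-1)\le2N$, which gives property 2.

Property 3 follows by induction if an earlier cut edge lies within the subtree of $x$. Otherwise the marked descendants of $x$ are updated nodes and their lowest common ancestors. There are at least $P/3$ of them, and at least half have been updated.

*Time.* Keep the marked nodes in preorder in a van Emde Boas tree [19]. To mark a new node $x$, find its lowest common ancestors with its predecessor and successor in this order, by binary search on depth. Let $z$ be the deeper of these. If $z$ is unmarked, insert it on the edge above its first marked descendant in preorder. Then attach $x$ to $z$, unless $x=z$. This takes $O(\log\log n)$ time and $O(1)$ edge changes in one piece. A query at an unmarked node makes these changes and then undoes them.

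Each piece is stored in its own dynamic top tree. By [17], an edge insertion, an edge deletion or the exposure of a vertex takes $O(\log P)$ time and creates $O(\log P)$ clusters. An exposed vertex is a boundary vertex of every cluster containing it.

Each cluster stores its potential, as in [1, Definition 7]. This is its total weight as a function of its boundary values, omitting the factors $g_x$ on the boundary. A potential is computed from those of the two children in time $O(K^3)$. Once $x$ is exposed, we can change $g_x$ or read its marginal from the root cluster.

A cut computes $M_x$ and rebuilds two pieces in time $O(K^3P\log P)$. By property 2, this is $O(K^3\log P)$ per update. $\square$

## C Proof of Theorem 8

### C.1 Preliminaries

Fix a sequence and a labeling $\mu$ with $p(\mu)>0$, and write $\Lambda:=\sum_t\lambda_t$. We have $0\le\lambda_t\le\zeta\le17/16$, so $e^{\zeta}<3$ and $e^{\lambda_t}-1\le2\lambda_t$. Our goal is the inequality
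$$(1-\varepsilon\eta)\Lambda\ \le\ \zeta L(\mu)+(1+\varepsilon)\ln(1/p(\mu)).\tag{3}$$

**Lemma 12.** *Inequality (3) implies (1).*

*Proof.* The first step is the argument of [12]. The function $\varphi(x):=-\ln(1-\gamma x)$ is convex with $\varphi(0)=0$, so it is superadditive. If $y$ is the indicator of $I\subseteq\mathbb N_k$, then
$$\lambda=\varphi\Big(\sum_{a\in I}q(a)\Big)\ge\sum_ay(a)\varphi(q(a)).$$
Since $\lambda$ is concave in $y$, we get $\lambda\ge\sum_ay(a)\varphi(q(a))$ on all of $[0,1]^k$. By Jensen's inequality, $\sum_a\varphi(q(a))\ge k\varphi(1/k)\ge\gamma(1+\gamma/(2k))$. As $\gamma\ge\eta/2$, it follows that
$$y\cdot\hat p\le\frac{\lambda}{\gamma(1+2\varepsilon\eta)}.$$
Next, $(1-e^{-x})/x=e^{-x/2}\sinh(x/2)/(x/2)$, and $\sinh(x)/x$ is increasing for $x>0$. Therefore $\gamma\ge(1+\varepsilon)(1-\varepsilon\eta/2)(1-e^{-\eta})$. With (3), this gives
$$\sum_ty^t\cdot\hat p^t\le\frac{\eta L(\mu)+\ln(1/p(\mu))}{(1-e^{-\eta})(1-\varepsilon\eta)(1-\varepsilon\eta/2)(1+2\varepsilon\eta)}.$$
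The last three factors of the denominator have product at least $1$, because $\varepsilon\eta\le1/6$. $\square$

**Lemma 13.** *The $m$-frontier has the following properties.*

1. *At most $\Lambda/m$ nodes die.*
2. *For an internal node $z$, the trials under $z$ that begin before $z$ dies have total mass at most $h(m+\zeta)$.*
3. *If $m'\le m$, a node that is dead in the $m$-frontier is dead in the $m'$-frontier.*
4. *The live node above a leaf can be found in time $O(\log h)$.*

*Proof.* Each trial is absorbed by one node, which gives property 1. The trials in property 2 are absorbed by ancestors of $z$, each of which absorbs less than $m+\zeta$. Property 3 follows by induction on depth: in the $m'$-frontier a node becomes live no later, and then needs no more mass to die. For property 4, use binary search on the ancestors of the leaf. $\square$

There are at most $\Lambda/m$ heavy trials, and at most $2\Lambda/m$ non-root nodes are ever live in the $m$-frontier. By Lemma 6 there are at most $30\Lambda/(mP)$ cuts. By the choice of $P$,
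$$\text{the cuts together decrease }\ln W(\xi(\mu))\text{ by at most }\varepsilon\eta\Lambda/2.\tag{4}$$

**Lemma 14.** *If the rate is large then (3) holds.*

*Proof.* We first show that no edge in the subtree of the live node $b$ has been cut. No proper descendant of $b$ has ever been live, so such nodes have been updated only on heavy trials. Each of those trials killed a proper ancestor of $b$, so there were at most $h<P/6$ of them. Property 3 of Lemma 6 gives the claim.

By Lemma 5, an assignment of positive weight in which $b$ is clean therefore gives $v$ the recommended label. Thus $q^*\ge c$, and $q^*-c$ has total mass $\delta$.

*The total weight.* On a trial that is not heavy, $Z$ is multiplied by $c\cdot\psi+\delta g$, which equals $e^{-\lambda}$ for either definition of $g$. On a heavy trial it is multiplied by $q^*\cdot\psi$. This equals $e^{-\lambda}$ if $\delta\ge\kappa$. Otherwise $q^*\ge(1-\kappa)q$, and so
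$$q^*\cdot\psi\le1-(1-\kappa)(1-e^{-\lambda})=e^{-\lambda}\big(1+\kappa(e^\lambda-1)\big)\le e^{-(1-2\kappa)\lambda}.$$
Hence at the end $\ln Z\le-(1-\varepsilon\eta/2)\Lambda$.

*The weight of $\mu$.* Each update multiplies $W(\xi(\mu))$ by $e^{-\zeta y(\mu(v))}$, except on non-heavy trials where $b$ is dirty for $\mu$. On those trials the factor is $g$.

If $\delta\ge\kappa$, then $g\ge e^{-\zeta}>1/3$ and
$$\delta(1-g)=(q^*-c)\cdot(\mathbf 1-\psi)\le1-e^{-\lambda}\le\lambda.$$
So $-\ln g\le(1-g)/g\le3\lambda/\kappa$. The same bound is immediate if $\delta<\kappa$.

The non-heavy trials absorbed by one internal node have total mass less than $2m$, and at most $h\Phi(\mu)$ nodes are dirty. The factors $g$ therefore decrease $\ln W(\xi(\mu))$ by at most $6mh\Phi(\mu)/\kappa=\frac23\varepsilon\Phi(\mu)$. By (2), this is at most $\varepsilon\ln(1/p(\mu))$. With (4) we obtain
$$\ln W(\xi(\mu))\ge-(1+\varepsilon)\ln(1/p(\mu))-\zeta L(\mu)-\varepsilon\eta\Lambda/2.$$
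Since $W(\xi(\mu))\le Z$, inequality (3) follows. $\square$

For the next two lemmas the rate is small, so $\zeta\le2H^{-8}$ and $H^{-4}<m_0\le H^{-4}/(2\eta)$. For $i<J$ we have $m_i=2^{1-2^i}m_0$. The definitions then give
$$J\le\lceil\log_2\log_2(1/\eta)\rceil\le H,\qquad m_i\ge H^{-4}\ge5h\zeta,\qquad \zeta B_im_i\le10h\zeta m_0\le10H^{-10}.\tag{5}$$
Since $\rho(a)=e^{\lambda-\zeta y(a)}-1$ and $q\cdot\rho=0$, every trial also satisfies
$$-\zeta\le\lambda-\zeta y(a)\le\rho(a)\le2\lambda,\qquad c\cdot\rho+s\cdot\rho=0.\tag{6}$$

**Lemma 15.** *The pool and its frontiers can be maintained in amortized time $O(kJ+\log h)$ per trial.*

*Proof.* By property 3 of Lemma 13, a level-$i$ group is a subtree of $D$ whose root $b$ is live in frontier $i$ and whose leaves are live in frontier $i+1$. Each of its inner nodes has absorbed mass at least $m_{i+1}$, from disjoint sets of trials under $b$. By property 2 and (5), the group has at most $1+4hm_i/m_{i+1}\le B_i$ nodes.

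Each node $x$ of the group stores a pointer to $b$ and two vectors $U_x$ and $E_x$. The entry $U_x(a)$ is the total wealth of the specialists $(i,x',a')$ such that $x'\ne b$ lies on the path from $b$ to $x$ and $f_{x',x}(a')=a$. The vector $E_x$ holds pending scores and starts at zero.

On a trial, we find the live node of frontier $J$ by binary search. The pointers then give the live nodes of all the other frontiers. Let $x$ be the live node of frontier $i+1$. The awake level-$i$ specialists are exactly those counted in $U_x$. For each $a$, we add $U_x(a)$ to $s(f_{x,e(v)}(a))$, and later add $\rho(f_{x,e(v)}(a))$ to $E_x(a)$. This takes time $O(k)$ per level.

Deaths are processed from frontier $J$ to frontier $0$. A death in frontier $i+1$ adds two leaves to a level-$i$ group, in time $O(k)$.

A flush computes the score of each specialist $(i,x,a)$ bottom-up, as
$$X_x(a)=E_x(a)+\sum_{x'}X_{x'}(f_{x,x'}(a)),$$
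where $x'$ ranges over the children of $x$ in the group. It updates the wealths and clears the vectors $E_x$. If $b$ has died, it divides the group in two. It then recomputes the pointers and the vectors $U_x$ top-down.

A flush thus costs $O(kB_i)$. A periodic flush is charged to the preceding $\lfloor B_i\rfloor$ trials. A flush at the death of $b$ is charged to the trials that $b$ absorbed. By (5), these number at least $m_i/\zeta\ge B_i$. $\square$

Call a trial *dirty* if its live node in frontier $0$ is dirty for $\mu$. Put $R_\mu:=\sum_{t\text{ dirty}}\rho^t(\mu(v^t))$.

**Lemma 16.** *All wealths stay positive, and*
$$\sum_ts^t\cdot\rho^t\ \ge\ R_\mu-\varepsilon\ln(1/p(\mu))-\varepsilon\eta\Lambda/2.$$

*Proof.* For the analysis, flush every group after the last trial.

*One specialist.* Consider a level-$i$ specialist with scores $X_1,X_2,\dots$ at its successive flushes, total score $R$ and final wealth $u$. By (5) and (6), $|X_j|\le2\zeta B_i$, so $A|X_j|\le20/H\le1/2$. Hence its wealth stays positive. Its wealth is constant between flushes, so its contribution to $\sum_ts^t\cdot\rho^t$ telescopes to $(u-\eta^2)/A$.

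We claim that
$$u/A\ge R-162H^{-4}.\tag{7}$$
This is clear if $R<0$, so suppose $R\ge0$. By Lemma 13, the trials on which the specialist is awake have total mass at most $2hm_i$. By (6),
$$\sum_j|X_j|\le2\sum_j\max\{X_j,0\}\le8hm_i.$$
Therefore $A\sum_jX_j^2\le16Ah\zeta B_im_i\le160H^{-4}$. As $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$u\ge\ln u\ge-2\ln(1/\eta)+AR-A^2\sum_jX_j^2.$$
Dividing by $A$ and using $\ln(1/\eta)\le H$ proves (7).

*Covering the dirty trials.* Let $\mathcal C$ be the set of clean children of dirty nodes, so that $|\mathcal C|\le2h\Phi(\mu)$. No trial is under two nodes of $\mathcal C$. A trial is dirty exactly when it is under some $x\in\mathcal C$ whose parent is not yet dead in frontier $0$.

Fix $x\in\mathcal C$. The dirty trials under $x$ fall into $J+1$ classes. For $i<J$, those on which $\uparrow\! x$ is at level $i$ are exactly the trials on which the specialist $(i,x,\mu(v_x))$ is awake. Since $x$ is clean, this specialist always stakes on $\mu(v^t)$. On the remaining trials, $\uparrow\! x$ is not yet dead in frontier $J$. They have total mass at most $2hm_J$, so they contribute at most $4H^{-3}$ to $R_\mu$.

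Apply (7) to the specialists just named, and use $u>0$ for all others. The sum of $u/A$ over all specialists is then at least
$$R_\mu-|\mathcal C|\,(162JH^{-4}+4H^{-3})\ \ge\ R_\mu-332H^{-2}\Phi(\mu)\ \ge\ R_\mu-\varepsilon\ln(1/p(\mu)).$$
The last step uses $H\ge100k$ and (2).

Finally, at most $2kJ\Lambda H^4$ specialists are created. The terms $\eta^2/A$ therefore sum to at most $2k\eta^2\Lambda\le\varepsilon\eta\Lambda/2$. $\square$

### C.2 Conclusion

By Lemmas 12 and 14, the loss bound will follow from (3) for small rates. In that case each trial multiplies $Z$ by
$$c\cdot\psi+\delta e^{-\lambda}=e^{-\lambda}(1+c\cdot\rho)\le e^{-\lambda-s\cdot\rho},$$
where we used (6). Hence at the end $\ln Z\le-\Lambda-\sum_ts^t\cdot\rho^t$.

On a dirty trial, the update decreases $\ln W(\xi(\mu))$ by $\lambda\le\zeta y(\mu(v))+\rho(\mu(v))$. On any other trial it decreases it by $\zeta y(\mu(v))$. With (4),
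$$\ln W(\xi(\mu))\ge-\ln(1/p(\mu))-\zeta L(\mu)-R_\mu-\varepsilon\eta\Lambda/2.$$
Now $W(\xi(\mu))\le Z$ and Lemma 16 give (3).

Each trial makes at most three operations on the structure of Lemma 6, with $\log P=O(\log k+\log\log(n/\eta))$. It also makes one frontier search and, for a small rate, one step of the pool. Lemmas 6, 13 and 15, with the bound on $J$ in (5), give the stated time.

Preprocessing builds the cover and the structure of Lemma 6. It also tabulates the maps $f_{x,x'}$ by one traversal of each $S^x$, and allocates the arrays for each frontier. This takes $k^{O(1)}n\log(n/\eta)$ operations. $\square$

## D Proof of Corollary 9

**Lower bound.** The parameters of the prior in Appendix A are ratios of $O(\log n)$-bit integers, and $p(\mu)\le1/2$ for all $\mu$. A learner that satisfies (1) within an additive $1$ therefore meets the hypothesis of Theorem 2 with $C=4/\eta$. The assumptions give $\log(Cw)=O(\sqrt{\chi^*(T)})$, so the learner makes $\Omega(\log\chi^*(T))$ probes per trial.

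**Upper bound.** We run LAZY-TREE-HEDGE, noting that $\eta\ge1/n$. Computation is free, so a number is rounded only when it is stored. Let $\nu:=n^{-r}$ for a large constant $r$.

Matrices, factors, potentials, wealths and the vectors $U_x$ are stored in floating point, with $O(r\log n)$-bit mantissas. Pending scores are stored in fixed point with the same number of bits. All frontiers, and the test for a heavy trial, use $\lambda_t$ rounded down to a multiple of $\nu$. The bounds on the numbers of deaths and cuts, on group sizes and on time are then unchanged. The upper bounds on mass grow by at most $n\nu$.

*Errors in $W$.* Define $W$ by the exact matrices $Q_x$ and the stored factors $g_x$. Marginals and the vectors $M_x$ are obtained from $O(P)$ rounded nonnegative arrays by sums, products and normalization. With enough mantissa bits they have relative error at most $\nu$. So each update or cut has its exact effect on every $W(\omega)$ up to a factor $1\pm O(\nu)$.

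For a large rate, the only subtraction involving these approximate marginals is in the definition of $g$. There $\delta\ge\kappa$, so its error is $O(\nu/\kappa)$. The per-trial bounds on $\ln Z$ and $\ln W(\xi(\mu))$ in Lemma 14 thus hold up to an additive $O(\nu/\kappa)$.

*Errors in the pool.* The relations (6) hold exactly for the computed vectors $c$ and $s$. The stake vector and each wealth update have relative error $O(\nu)$.

Let $V$ be the total wealth that would result from flushing all groups now. The actual total wealth is $O(V)$. A trial increases $V$ by at most
$$A\,s\cdot\rho+2kJ\eta^2+O(A\nu V).$$
Here $A\,s\cdot\rho=-A\,c\cdot\rho\le A\zeta\le1$. So $V=O(n)$ throughout $n$ trials. The telescoping identity, inequality (7) and the per-trial bounds of Section C.2 therefore hold up to an additive $n^{O(1)}\nu$.

In both cases (3) holds up to $n^{O(1)}\nu$, with an exponent independent of $r$. Lemma 12 multiplies this error by $O(1/\eta)$. For large $r$ the result is at most $1$.

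*Exponents.* Every positive conditional probability of the prior is at least $e^{-O(n\log n)}$. An update changes each entry of each $M_x$ by a factor in $[1/4,2]$. Up to rounding, a cut resets one such vector to $\mathbf 1$ and preserves the others. Thus the $M_x$, and with them the $g_x$, stay within $e^{\pm O(n)}$. The same is true of the wealths.

Exponents of $O(\log n)$ bits therefore suffice, and every stored number occupies $O(1)$ cells. The amortized number of probes is $O(\log\log n)=O(\log\chi^*(T))$. $\square$
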